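# Limits of Subband Adaptive Iterative Shrinkage/Thresholding for Sparse Deconvolution in Orthonormal Wavelet Bases

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the choice of update steps can accelerate the subband adaptive iterative shrinkage/thresholding algorithm. We consider separable orthonormal FIR wavelet bases with $p$ vanishing moments and mild regularity, and zero-free blurs whose frequency response decays with order $r$. The depth of the transform is matched to the width of the blur. The cost is the worst-case asymptotic number of iterations per constant reduction of the error, over $m$-sparse problems and all resolutions. For $r<p$, apart from one critical order, the best cost is bounded, or $m^{1-2/q+o(1)}$, or exponential in $m$. The two transitions are set by the Sobolev and Hölder exponents of the wavelet, and $q$ by its $L_q$ smoothness. Explicit subband steps attain these growth rates, and giving each coefficient its own step does not improve them. For $r\ge p$, no stable choice of steps has a resolution-independent cost, even for $m=1$. The row-sum rule of Bayram and Selesnick loses resolution independence exactly at $r=p/2$, so its range can be doubled and no more.**

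***Index Terms*—Convergence rate, deconvolution, joint spectral radius, lower bound, subband adaptive, thresholding, wavelet regularity.**

## I. Introduction

A blurred and noisy signal $y$ is often restored by asking that the estimate have few nonzero wavelet coefficients. If $H$ is the blur and $T$ is the wavelet synthesis operator, one minimizes

$$\Phi(\mathbf c)=\|y-A\mathbf c\|_2^2+\lambda\|\mathbf c\|_1,\qquad A=HT,\quad\lambda>0. \tag{1}$$

Iterative shrinkage/thresholding (ISTA) [2] does this slowly, because the step that suits the coarse scales is far too short for the fine ones. Its subband adaptive version uses several steps at once. We state it for a positive diagonal operator $\Lambda=\operatorname{diag}(\Lambda_i)$.

*Algorithm 1 (SISTA):* Iterate $\mathbf c^{k+1}=\mathcal M_\Lambda(\mathbf c^k)$, where

$$\mathcal M_\Lambda(\mathbf c)_i=\operatorname{soft}\Big(c_i+\frac{[A^*(y-A\mathbf c)]_i}{\Lambda_i},\ \frac{\lambda}{2\Lambda_i}\Big)$$

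and $\operatorname{soft}(z,\tau)=\operatorname{sgn}(z)\max\{|z|-\tau,0\}$.

Put $S=A^*A$, and let $S_{j,j'}$ be the block of $S$ coupling subbands $j$ and $j'$. Bayram and Selesnick [1] take $\Lambda_i=\alpha_j$ on subband $j$. They show that convergence is guaranteed when $\alpha_j$ exceeds

$$\alpha_j^{\rm row}=\sum_{j'}\|S_{j,j'}\|. \tag{2}$$

They also show that the asymptotic rate is governed by $\Lambda^{-1}S$ restricted to the support of the minimizer.

In this paper we ask for the best rate that any $\Lambda$ can guarantee when this support has at most $m$ elements. For a mild blur, the rate depends on neither $m$ nor the resolution. For a stronger blur, the iteration count grows like a power of $m$ smaller than one. Past a second threshold it is exponential in $m$. The cause is aliasing: a few fine-scale oscillations, placed where the scaling function is roughest, are almost invisible after blurring and yet produce large lowpass coefficients.

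### A. Prior Work

Vonesch and Unser studied subband steps for the Shannon basis [3] and gave a sequential algorithm for other wavelets [4]. After [1], Zhang and Kingsbury [5] obtained tighter step bounds, and Guerquin-Kern *et al.* [6] combined subband steps with momentum. Escande and Weiss [7] proposed further diagonal preconditioners. They observe that local rate results, such as [8], give little guidance for design because they involve the unknown support. These works supply particular steps. To our knowledge, none bounds what all choices of steps can achieve at a given sparsity.

When the wavelet is smoother than the order of the operator, diagonal scaling gives a bounded condition number [9], [10], and the sharp Sobolev range for such norm equivalences is known [11]. Thus part (i) of Theorem 1 is essentially classical, and Section IV is a discrete form of standard Besov space estimates [10]. Recent work on sparse inverse problems takes this equivalence as a hypothesis [12]. Our subject is the range in which it fails. The closest quantitative results we know are those of Seeger and Ullrich [13] and Srivastava [14]. They concern projections for Haar and spline systems in Triebel–Lizorkin spaces, as a function of the number of scales, in parameter ranges that are empty in the Hilbert space case.

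We borrow the description of wavelet regularity by matrix products from [15]–[17]. The stopping argument in Lemma 3 is of a kind familiar from self-similar sets [19].

### B. Outline

Section II states the results. Section III reduces the convergence rate to sparse eigenvalues, and Section IV estimates the frequency content of the subbands. Section V selects the steps and proves the upper bounds. Section VI constructs the slow problems, and Section VII treats the limits set by vanishing moments. Section VIII gives examples, and Section IX concludes.

## II. Setting and Main Results

### A. The Filter Bank and the Blur

Signals are real sequences in $\ell_2(\mathbb Z^d)$, $d\ge1$. We write $\|\cdot\|_a$ for the $\ell_a$ norm and the associated operator norm, omitting the subscript when $a=2$. The conjugate exponent of $a$ is $a'$. For points of $\mathbb R^d$, $|\cdot|$ is the maximum norm. The unit impulse at $k$ is $\delta_k$.

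Let $F_0,F_1$ be a real orthonormal filter pair with impulse responses supported on $\{0,\dots,L\}$, and let

$$F_0(z)=(1+z^{-1})^pQ(z),\qquad p\ge1,\quad Q(-1)\ne0,\quad F_0(1)=\sqrt2 .$$

As in [1], $F(\omega)$ denotes the frequency response of $F(z)$. Let $U_0,U_1,W$ be the operators that upsample by two and then filter with $F_0,F_1,Q$, respectively. If $\rho_a$ is the spectral radius of $W$ on $\ell_a(\mathbb Z)$, $1\le a\le\infty$, define

$$\sigma(a)=\frac1a-\frac12-\log_2\rho_a,\qquad \gamma_a=d\Big(\frac1a-\frac12\Big),\qquad t(a)=\sigma(a)-\gamma_a. \tag{3}$$

**Throughout, we assume that the scaling function $\phi$ is bounded, that its integer shifts are orthonormal, and that $\sigma(2)>0$.** The Haar and Daubechies filters qualify. The number $\sigma(a)$ is the $L_a$ smoothness exponent of $\phi$ [16], [17]. In particular, $\sigma(2)$ is its Sobolev exponent and $\sigma(\infty)$ its Hölder exponent. The proofs use only definition (3).

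Put $U=U_0\otimes\cdots\otimes U_0$, and $V_e=U_{e_1}\otimes\cdots\otimes U_{e_d}$ for $e\in\{0,1\}^d\setminus\{0\}$. The $J$-stage transform $T$ is unitary. Its subband synthesis operators $T_j$ are $U^nV_e$, of level $|j|=n\in\{0,\dots,J-1\}$, and the lowpass operator $U^J$, of level $J$. The lowpass part of $\mathbf c$ is denoted by $\mathbf c_{\rm LP}$.

For each $J\ge1$, we are given a real time-invariant blur $H$ of order $r>0$ and width $2^J$. This means that

$$C_0^{-1}\le |H(\omega)|\,(1+2^J|\omega|)^{r}\le C_0,\qquad \omega\in[-\pi,\pi]^d. \tag{4}$$

Increasing $J$ models finer sampling of a fixed physical blur. Constants, including those implied by $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $d$, the filters, $r$, $C_0$ and auxiliary exponents. They never depend on $J$, $m$, $\lambda$, $y$ or $\Lambda$.

### B. The Iteration Count

Since $A$ is invertible, (1) has a unique minimizer $\mathbf c^*$. Its active set is

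$$\Omega(y)=\{i:\ |[A^*(y-A\mathbf c^*)]_i|=\lambda/2\}.$$

This finite set contains the support of $\mathbf c^*$, and equals it in the nondegenerate case considered in [1, Sec. VI]. We call the problem *$m$-sparse* if $\Omega(y)$ has at most $m$ elements.

A bounded diagonal $\Lambda$ is *admissible* if $2\Lambda\ge S$. This includes the halved values of $\alpha_j$ used in the experiments of [1]. We will see that admissibility is necessary for stability. Let $R(\Lambda,y)$ be the R-factor of SISTA, that is, the supremum of $\limsup_k\|\mathbf c^k-\mathbf c^*\|^{1/k}$ over starting points.

*Definition 1:* For admissible $\Lambda$, set

$$N(\Lambda,m)=\sup_{m\text{-sparse problems}}\frac1{1-R(\Lambda,y)},\qquad N^*(m)=\sup_J\ \inf_{\Lambda\text{ admissible}}N(\Lambda,m).$$

Thus $N^*(m)$ is the best iteration count per constant error reduction that can be guaranteed asymptotically at every resolution.

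### C. Main Results

*Theorem 1:* Under the assumptions of Section II-A, suppose first that $r<p$.

(i) If $r<t(2)=\sigma(2)$, then $N^*(m)\asymp1$.

(ii) If $t(2)\le r<t(\infty)=\sigma(\infty)+d/2$, then $t(q)=r$ has a unique solution $q\in[2,\infty)$, and for every $\epsilon>0$,

$$m^{1-2/q}\lesssim N^*(m)\lesssim m^{1-2/q+\epsilon}.$$

(iii) If $r>t(\infty)$, there are constants $C_1,C_2>1$ such that $C_1^m\lesssim N^*(m)\lesssim C_2^m$.

All three upper bounds are attained by the subband steps of Algorithm 2 below, which do not depend on $m$. In the remaining range we have the following.

(iv) If $r\ge p$, then $N(\Lambda,1)\gtrsim J$ for every admissible $\Lambda$. Hence $N^*(1)=\infty$.

*Theorem 2:* Under the same assumptions, if $r<p/2$, the choice $\alpha_j=\alpha_j^{\rm row}$ also attains the upper bounds of Theorem 1. If $r\ge p/2$, every choice with $\alpha_j\ge\alpha_j^{\rm row}/2$ has $N(\Lambda,1)\gtrsim J$. If $p/2<r<p$, every such choice has $N(\Lambda,1)\gtrsim2^{(2r-p)J}$.

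## III. Convergence Rate and Sparse Eigenvalues

The following is a variant of the analysis in [1, Sec. VI] and [8]. We write $\|\mathbf c\|_\Lambda^2=\langle\Lambda\mathbf c,\mathbf c\rangle$, and a subscript $\Omega$ denotes a principal submatrix.

*Proposition 1:*

(i) Suppose $\Lambda\ge S$, and $\|\mathbf c\|_\Lambda^2\le K\|A\mathbf c\|^2$ for all $\mathbf c$ with at most $m$ nonzero entries. Then $N(\Lambda,m)\le K$.

(ii) Let $\mathbf c\neq0$ have finite support $\Omega$, and set

$$y=A\mathbf c+\tfrac\lambda2(A^*)^{-1}\operatorname{sgn}(\mathbf c). \tag{5}$$

Then $\mathbf c^*=\mathbf c$ and $\Omega(y)=\Omega$. For every admissible $\Lambda$,

$$\frac1{1-R(\Lambda,y)}\ge\frac{\|\mathbf c\|_\Lambda^2}{\|A\mathbf c\|^2}.$$

*Proof:* Thresholding is nonexpansive in $\|\cdot\|_\Lambda$. So is $I-\Lambda^{-1}S$ when $\Lambda$ is admissible, and hence $R\le1$.

(i) Since $S$ is bounded below and $\Lambda\ge S$, the operator $I-\Lambda^{-1}S$ is a strict contraction. Thus $\mathbf c^k\to\mathbf c^*$. The sequence $A^*(y-A\mathbf c^*)$ lies in $\ell_2$, so the supremum of its magnitude outside $\Omega=\Omega(y)$ is less than $\lambda/2$. The iterates therefore eventually vanish outside $\Omega$. From then on the error contracts by the factor $1-1/K$, because the eigenvalues of $\Lambda_\Omega^{-1}S_\Omega$ lie in $[1/K,1]$.

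(ii) We have $A^*(y-A\mathbf c)=(\lambda/2)\operatorname{sgn}(\mathbf c)$, which gives optimality and identifies the active set. For small $\mathbf h$ supported on $\Omega$,

$$\mathcal M_\Lambda(\mathbf c+\mathbf h)=\mathbf c+(I-\Lambda_\Omega^{-1}S_\Omega)\mathbf h. \tag{6}$$

Take $\mathbf h$ to be an eigenvector for the least eigenvalue $\zeta\in(0,2]$ of $\Lambda_\Omega^{-1}S_\Omega$. Then $R\ge1-\zeta$, and $\zeta\le\|A\mathbf c\|^2/\|\mathbf c\|_\Lambda^2$. ∎

Taking $\mathbf c$ to be a coordinate vector gives

$$N(\Lambda,1)\ge\sup_i\Lambda_i/S_{ii}. \tag{7}$$

If $2\Lambda\ge S$ fails, some finite $\Omega$ has an eigenvalue larger than $2$. By (6), the minimizer of the corresponding problem is then an unstable fixed point.

## IV. Frequency Localization of the Subbands

### A. Differences and Smoothness

Let $D_\nu$ be the filter $(1-z_\nu^{-1})^p$ acting in coordinate $\nu$. Let $W_\nu$ be $U$ with its $\nu$th factor replaced by $W$. The factorization of $F_0$ gives

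$$D_\nu U=W_\nu D_\nu. \tag{8}$$

Also, $F_1$ has a zero of order exactly $p$ at $z=1$. So if $e_\nu=1$, then $V_e=D_\nu^*\tilde V_e$, where $\tilde V_e$ is bounded on every $\ell_a$.

*Lemma 1:* The function $t$ is nondecreasing in $a$, and is continuous and concave in $1/a\in[0,1]$. We have $\sigma(a)\ge0$ and $t(a)+t(a')>0$. For $\tau<t(a)$,

$$2^{-nt(a)}\le\|W_\nu^n\|_a\lesssim2^{-n\tau}. \tag{9}$$

*Proof:* Let $Y$ upsample by two and apply an FIR filter. The columns of $Y^n$ are the shifts of $Y^n\delta_0$ by multiples of $2^n$, and their supports have bounded overlap. Hence $\|Y^n\|_a\asymp\|Y^n\delta_0\|_a$.

In particular, $\rho_a=\lim\|v_n\|_a^{1/n}$, where $v_n=W^n\delta_0$. The sequence $v_n$ has length $O(2^n)$ and sum $Q(1)^n\ne0$. It follows that $0<\rho_b\le\rho_a\le2^{1/a-1/b}\rho_b$ for $a\le b$. Thus $t$ is continuous and nondecreasing, and $\sigma$ is nonincreasing. Concavity follows from Hölder's inequality.

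Next, $(U_0^n\delta_0)(k)=\langle\phi,2^{n/2}\phi(2^n\cdot-k)\rangle=O(2^{-n/2})$. This sequence has length $O(2^n)$ and unit $\ell_2$ norm, so $\|U_0^n\delta_0\|_a\asymp2^{n(1/a-1/2)}$. Taking tensor products shows that $W_\nu$ has spectral radius $2^{-t(a)}$ on $\ell_a$, which gives (9).

Finally, (8) in one dimension reads $(1-z^{-2^n})^pv_n(z)=(1-z^{-1})^p(U_0^n\delta_0)(z)$. Invert the first factor causally. Since $v_n$ has length $O(2^n)$, only $O(1)$ terms of the inverse contribute, so $\|v_n\|_\infty\lesssim2^{-n/2}$. Hence $\sigma(a)\ge\sigma(\infty)\ge0$, and

$$t(a)+t(a')=\sigma(a)+\sigma(a')\ge\sigma(2)>0.\qquad∎$$

### B. Decomposition Into Octave Bands

Fix a smooth even function $\chi$ with $\chi(\xi)=1$ for $|\xi|\le1$ and $\chi(\xi)=0$ for $|\xi|\ge2$. On $[-\pi,\pi]^d$, put $\chi_0=1$, $\chi_l(\omega)=\chi(2^{l-1}\omega)$ for $1\le l\le J$, and $\chi_{J+1}=0$. Divide the differences $\chi_l-\chi_{l+1}$ by the square root of the sum of their squares. This yields smooth, real, even filters $E_0,\dots,E_J$ with $\sum_lE_l^2=1$.

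On the support of $E_l$ we have $2^l|\omega|\le4$, and also $2^l|\omega|\ge1$ if $l<J$. Derivatives of $E_l$ of order $k$ are $O(2^{kl})$. By (4), $|H|\asymp\kappa_l$ on this support, where

$$\kappa_l=2^{-r(J-l)}.$$

*Lemma 2:* Let $0\le l,n\le J$, $1\le a\le\infty$ and $\tau<t(a)$. Let $X$ be either $U^nD_\nu^*$ or a subband operator $T_j$ of level $n$. Then

$$2^{-l\gamma_a}\|E_lX\|_a\lesssim\begin{cases}2^{-\tau(n-l)},&l<n,\\ 2^{-(p+\gamma_a)(l-n)},&l\ge n.\end{cases}$$

The first bound also holds for $X=U^n$.

*Proof:* Say that a smooth periodic filter $G$ has *scale $l$* if it is supported in $2^l|\omega|\le4$ and its derivatives of order $0\le k\le d+1$ are $O(2^{kl})$. By integration by parts, its impulse response at $s$ is $O(2^{-ld}(1+2^{-l}|s|)^{-d-1})$. For $n\le l$, upsampling by $2^n$ followed by $G$ therefore has norm $O(1)$ on $\ell_1$ and $O(2^{-nd})$ on $\ell_\infty$.

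The operator $U^n$ is upsampling by $2^n$ followed by the filter $2^{nd/2}P_n$, where

$$P_n(\omega)=\prod_{i=0}^{n-1}\prod_{\nu=1}^d\frac{F_0(2^i\omega_\nu)}{\sqrt2}.$$

This trigonometric polynomial has degree $O(2^n)$ and modulus at most one. By Bernstein's inequality, $GP_n$ also has scale $l$. Interpolating between $\ell_1$ and $\ell_\infty$, we obtain

$$\|GU^n\|_a\lesssim2^{n\gamma_a},\qquad n\le l. \tag{10}$$

Let $l\ge n$. The filter $2^{p(l-n)}E_l(\omega)\overline{D_\nu(2^n\omega)}$ has scale $l$. The noble identities and (10) then give the bound for $U^nD_\nu^*$, and hence for $U^nV_e$. For the lowpass subband, $l=n=J$ and (10) applies directly.

Let $l<n$. On the support of $E_l$, some coordinate satisfies $1\le2^l|\omega_\nu|\le4$. The filters

$$G_\nu(\omega)=\frac{E_l(\omega)\overline{D_\nu(2^l\omega)}}{\sum_{\nu'}|D_{\nu'}(2^l\omega)|^2}$$

therefore have scale $l$. By (8),

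$$E_lU^n=\sum_\nu G_\nu U^lD_\nu U^{n-l}=\sum_\nu G_\nu U^lW_\nu^{n-l}D_\nu .$$

Now (9) and (10) give the bound for $U^n$. Every other $X$ is $U^n$ times an operator of bounded norm. ∎

Let $\kappa\mathbf c$ denote $\mathbf c$ with subband $j$ multiplied by $\kappa_{|j|}$. For $1\le a\le2$, define

$$[x]_a=\Big(\sum_{l=0}^J\big(\kappa_l2^{-l\gamma_a}\|E_lx\|_a\big)^a\Big)^{1/a}.$$

Then $[x]_2\asymp\|Hx\|$. Moreover, $[x]_a$ is the $L_a$ norm of the function $(l,k)\mapsto\kappa_l2^{ld/2}(E_lx)(k)$ for the measure that gives $(l,k)$ the mass $2^{-ld}$. Neither the function nor the measure depends on $a$, so Hölder's inequality applies to these norms.

*Proposition 2:* Let $r<p$ and $1\le a\le2$.

(i) If $r+t(a)>0$, then $[T\mathbf c]_a\lesssim\|\kappa\mathbf c\|_a$. In addition,

$$\|A\mathbf c\|\lesssim\|\kappa\mathbf c\|,\qquad\Big\|H\sum_{n=0}^JU^nD_1^*u_n\Big\|^2\lesssim\sum_{n=0}^J\kappa_n^2\|u_n\|^2. \tag{11}$$

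(ii) If $t(a')>r$ and $\gamma_a<r+p$, then $\|\kappa\mathbf c\|_a\lesssim[T\mathbf c]_a$.

(iii) For $0\le n\le J$, $\|HU^nu\|\gtrsim\kappa_n\|u\|$.

*Proof:* (i) Choose $-r<\tau<t(a)$. By Lemma 2, the weighted block from level $n$ to band $l$ has norm $O(2^{-(r+\tau)(n-l)})$ for $l<n$, and $O(2^{-(p-r+\gamma_a)(l-n)})$ for $l\ge n$. Both decay geometrically, and each level has at most $2^d$ subbands. Young's inequality gives the claim. Since $t(2)>0$, the same argument with $a=2$ gives both parts of (11).

(ii) For $x=T\mathbf c$ we have $\mathbf c_j=\sum_l(T_j^*E_l)E_lx$. Also $\|T_j^*E_l\|_a=\|E_lT_j\|_{a'}$ and $\gamma_{a'}=-\gamma_a$. Choose $r<\tau<t(a')$. The weighted block from band $l$ to level $n$ has norm $O(2^{-(\tau-r)(n-l)})$ for $l<n$, and $O(2^{-(r+p-\gamma_a)(l-n)})$ for $l\ge n$. Apply Young's inequality again.

(iii) Use Lemma 2 with $a=2$ and $0<\tau<t(2)$. For a large constant $n_0$, the bands $l<n-n_0$ hold at most half of the energy $\|U^nu\|^2=\|u\|^2$. On the other bands, $\kappa_l\gtrsim\kappa_n$. ∎

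Since each $V_e$ is an isometry, (11) and part (iii) show that, for $r<p$,

$$\|S_{j,j}\|\asymp\kappa_{|j|}^2,\qquad S_{ii}\asymp\kappa_{|j|}^2\quad\text{for every coefficient $i$ in subband $j$}. \tag{12}$$

## V. Selection of the Update Steps

The following rule is a scaled Gershgorin bound. It uses the same block norms as (2), so it requires essentially no extra computation.

*Algorithm 2 (Selection of the $\alpha_j$):* Compute the norms $\|S_{j,j'}\|$, for instance as in [1, Sec. V-B], and set

$$\alpha_j=\sum_{j'}\|S_{j,j'}\|\,\frac{\|S_{j,j}\|^{1/2}}{\|S_{j',j'}\|^{1/2}}.$$

*Proposition 3:* Both Algorithm 2 and (2) give $\Lambda\ge S$. Algorithm 2 gives $\alpha_j\lesssim\kappa_{|j|}^2$ if $r<p$. We have $\alpha_j^{\rm row}\lesssim\kappa_{|j|}^2$ if $r<p/2$.

*Proof:* For any positive numbers $s_j$, the inequality between the arithmetic and geometric means gives

$$\langle S\mathbf c,\mathbf c\rangle\le\sum_{j,j'}\|S_{j,j'}\|\,\|\mathbf c_j\|\,\|\mathbf c_{j'}\|\le\sum_{j,j'}\|S_{j,j'}\|\frac{s_j}{s_{j'}}\|\mathbf c_j\|^2.$$

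Taking $s_j=\|S_{j,j}\|^{1/2}$ or $s_j=1$ proves the first claim.

Since $H^*H=\sum_lE_lH^*HE_l$,

$$\|S_{j,j'}\|\lesssim\sum_l\kappa_l^2\|E_lT_j\|\,\|E_lT_{j'}\|. \tag{13}$$

If $r<p$, Lemma 2 shows that $b_{lj}=\kappa_l\|E_lT_j\|/\kappa_{|j|}$ decays geometrically in the distance between $l$ and $|j|$. By (12) and (13), Algorithm 2 gives $\alpha_j\lesssim\kappa_{|j|}^2\sum_{l,j'}b_{lj}b_{lj'}\lesssim\kappa_{|j|}^2$.

Lemma 2 also gives $\sum_{j'}\|E_lT_{j'}\|\lesssim1$. Hence

$$\alpha_j^{\rm row}\lesssim\sum_l\kappa_l^2\|E_lT_j\|\lesssim\kappa_{|j|}^2\Big(1+\sum_{l\ge|j|}2^{(2r-p)(l-|j|)}\Big),$$

and the last sum is bounded if $2r<p$. ∎

*Proof of the upper bounds in Theorems 1 and 2:* By Propositions 1(i) and 3, it suffices to bound $\|\kappa\mathbf c\|^2/\|Hx\|^2$, where $x=T\mathbf c$ and $\mathbf c$ has at most $m$ nonzero entries.

(i) Apply Proposition 2(ii) with $a=2$.

(ii) A solution $q\in[2,\infty)$ exists by continuity. Since $t(\infty)>r$, concavity gives $t(\tilde q)>r$ for every $\tilde q>q$. In particular, the solution is unique. By Lemma 1,

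$$r+t(q')=t(q)+t(q')>0,\qquad\gamma_{q'}=r-\sigma(q)<r+p.$$

So whenever $1<a<b<q'$ are close enough to $q'$, Proposition 2(i) applies with exponent $a$ and Proposition 2(ii) applies with exponent $b$. Define $\theta\in(0,1)$ by $1/b=\theta/2+(1-\theta)/a$. Then

$$\|\kappa\mathbf c\|_b\lesssim[x]_b\le[x]_2^\theta[x]_a^{1-\theta}\lesssim\|Hx\|^\theta\|\kappa\mathbf c\|_a^{1-\theta}\le\|Hx\|^\theta\big(m^{1/a-1/b}\|\kappa\mathbf c\|_b\big)^{1-\theta}.$$

Since $(1-\theta)(1/a-1/b)=\theta(1/b-1/2)$, rearranging gives

$$\|\kappa\mathbf c\|^2\le\|\kappa\mathbf c\|_b^2\lesssim m^{2/b-1}\|Hx\|^2.$$

The exponent tends to $1-2/q$ as $b\to q'$.

(iii) Let $\mathbf c_{(l)}$ be the part of $\mathbf c$ at level $l$, and put $x_l=\sum_{|j|\ge l}T_j\mathbf c_j$. Then $x_0=x$, and $x_l$ lies in the range of $U^l$. By Proposition 2(iii),

$$\kappa_l\|\mathbf c_{(l)}\|\le\kappa_l\|x_l\|\lesssim\|Hx_l\|.$$

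Together with (11), this gives $\|Hx_{l+1}\|\le C\|Hx_l\|$ for a constant $C>1$. If level $l$ is empty, then $x_{l+1}=x_l$. At most $m$ levels are occupied, so $\|Hx_l\|\le C^m\|Hx\|$ for every $l$. Hence $\|\kappa\mathbf c\|^2\lesssim mC^{2m}\|Hx\|^2$. ∎

The last argument is valid for every $r<p$.

## VI. Construction of Slow Sparse Problems

In this section $r<p$.

### A. Trees of Rough Points

The filter $g$ of $W_1$ is supported in $B=\{0,\dots,L\}^d$. Define the window of a sequence $u$ at $k$ by $u|_k=(u(k-s))_{s\in B}$. For $e\in\{0,1\}^d$, direct substitution gives

$$(W_1u)|_{2k+e}=M_e\,u|_k,\qquad M_e(s,s')=g(e-s+2s'),\quad s,s'\in B.$$

For a word $w=w_1\cdots w_n$ over the alphabet $\{0,1\}^d$, put $|w|=n$, $k_w=\sum_i2^{n-i}w_i$ and $M_w=M_{w_n}\cdots M_{w_1}$. Then

$$(W_1^nu)|_{2^nk+k_w}=M_w\,u|_k. \tag{14}$$

Define

$$\mu(w)=2^{r|w|}\|M_w\|.$$

This number compares the roughness of the scaling function at one position and scale with the attenuation of the blur at that scale. It is submultiplicative under concatenation, and equals one for the empty word.

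By (14), $\|W_1^n\|_a\lesssim(\sum_{|w|=n}\|M_w\|^a)^{1/a}$. Thus (9) gives

$$\Big(\sum_{|w|=n}\mu(w)^a\Big)^{1/a}\gtrsim2^{(r-t(a))n}, \tag{15}$$

with a maximum on the left when $a=\infty$.

A *tree* $\mathcal T$ is a finite nonempty set of words that contains every prefix of its members. Its *depth* is the greatest length of a member, and its *weight* is $Z(\mathcal T)=\sum_{w\in\mathcal T}\mu(w)^2$.

*Proposition 4:* For every tree $\mathcal T$ of depth at most $J$, there is $\mathbf c\ne0$ with $O(\#\mathcal T)$ nonzero entries such that

$$\|\mathbf c_{\rm LP}\|^2\gtrsim Z(\mathcal T)\,\|A\mathbf c\|^2. \tag{16}$$

*Proof:* The matrices $M_w$ have a fixed size. So there are $s,s'\in B$ for which the numbers $z_w=2^{r|w|}M_w(s,s')$ satisfy

$$Z':=\sum_{w\in\mathcal T}z_w^2\gtrsim Z(\mathcal T).$$

Choose $u$ supported in $-B$ such that $(D_1u)|_0$ is the coordinate vector at $s'$. This is a triangular system with unit diagonal, so $u$ exists and $\|u\|\lesssim1$. Set

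$$f_w=U^{J-|w|}D_1^*\delta_{k_w-s},\qquad x=\sum_{w\in\mathcal T}2^{r|w|}z_wf_w,\qquad\mathbf c=T^*x.$$

We have $\kappa_{J-|w|}=2^{-r|w|}$, and distinct words of equal length have distinct positions $k_w$. Hence (11) gives $\|Hx\|^2\lesssim Z'$.

Since $U$ is an isometry, (8) and (14) give

$$\langle f_w,U^Ju\rangle=(D_1U^{|w|}u)(k_w-s)=(W_1^{|w|}D_1u)(k_w-s)=M_w(s,s').$$

Therefore $\langle\mathbf c_{\rm LP},u\rangle=\langle x,U^Ju\rangle=Z'$. It follows that $\|\mathbf c_{\rm LP}\|^2\gtrsim Z'^2$, which proves (16).

It remains to count coefficients. Those of $f_w$ vanish at levels below $J-|w|$. The others arise by applying successive analysis stages to $D_1^*\delta_{k_w-s}$, which is supported within distance $2L+1$ of $k_w$. Suppose a sequence is supported within distance $2L+1$ of $k_v$, and let $v^-$ be $v$ without its last letter. The images of this sequence under $U^*$ and $V_e^*$ are supported within distance $(3L+2)/2\le2L+1$ of $k_{v^-}$.

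By induction, the coefficients of $f_w$ lie in a union of sets of size $O(1)$, one for each prefix of $w$. Each set depends only on that prefix. All these prefixes belong to $\mathcal T$, which gives the count. ∎

To use this proposition, we need small trees of large weight.

*Lemma 3:* Let $n\ge1$.

(i) If $2\le q<\infty$ and $t(q)\le r$, there is a tree with $n$ words and weight $\gtrsim n^{1-2/q}$. If also $r<t(\infty)$, its depth is $O(\log 2n)$.

(ii) There is a tree with $n+1$ words, depth $n$ and weight $\gtrsim4^{(r-t(\infty))n}$.

*Proof:* (i) Put $\eta=(2^dn)^{-1/q}$. Let $\mathcal W$ be the set of words all of whose prefixes, including the word itself, have $\mu\ge\eta$. It contains the empty word.

Suppose that $\#\mathcal W<n$. Let $\partial\mathcal W$ consist of the one-letter extensions of members of $\mathcal W$ that are not in $\mathcal W$. There are fewer than $2^dn$ of them, and each has $\mu<\eta$. Hence

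$$\vartheta:=\sum_{w\in\partial\mathcal W}\mu(w)^q<1.$$

Every word is a concatenation of words from $\partial\mathcal W$ followed by a word from $\mathcal W$. By submultiplicativity,

$$\sum_w\mu(w)^q\le\frac1{1-\vartheta}\sum_{w\in\mathcal W}\mu(w)^q<\infty.$$

This contradicts (15) with $a=q$. So $\mathcal W$ contains a tree with $n$ words, whose weight is at least $n\eta^2\gtrsim n^{1-2/q}$.

By (14), $\|M_w\|\lesssim\|W_1^{|w|}\|_\infty$. If $r<t(\infty)$, then (9) shows that $\mu(w)$ decays geometrically in $|w|$. The condition $\mu(w)\ge\eta$ then bounds the depth.

(ii) Take the prefixes of a word of length $n$ that maximizes $\mu$, and use (15) with $a=\infty$. ∎

*Proof of the lower bounds in Theorem 1(i)–(iii):* We always have $N\ge1$. This settles (i), and also bounded values of $m$.

For larger $m$, apply Lemma 3 with $n$ equal to a sufficiently small constant times $m$, rounded down. Use part (i) of the lemma in case (ii) of the theorem, and part (ii) in case (iii). For $J$ at least the depth of the tree, Proposition 4 and (5) produce an $m$-sparse problem. Every admissible $\Lambda$ has $\Lambda_i\ge S_{ii}/2\gtrsim1$ on the lowpass subband, by (12). Proposition 1(ii) and (16) therefore give

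$$\frac1{1-R(\Lambda,y)}\gtrsim\frac{\|\mathbf c_{\rm LP}\|^2}{\|A\mathbf c\|^2}\gtrsim Z(\mathcal T).\qquad∎$$

The observation $y$ does not depend on $\Lambda$, so knowledge of the support would not help in choosing the steps. In case (ii), the bound already holds for $J$ of order $\log m$. In case (iii), the minimizer has $O(1)$ coefficients per level, all above one point, like those of an isolated singularity. Taking $n=J$ shows that $O(J)$ coefficients suffice to force $N\gtrsim4^{(r-t(\infty))J}$.

### B. Variable Steps, Sequential Updates and Momentum

The same problems limit several extensions of SISTA. These include sequential subband updates as in [4], and the combinations with FISTA [20] and TwIST [21] proposed in [1].

*Proposition 5:* Let $\mathbf c$ be given by Proposition 4, let $y$ be given by (5), and put $Z=Z(\mathcal T)$. Call $\mathbf c^k$ *accurate* if $\|\mathbf c^k_{\rm LP}-\mathbf c_{\rm LP}\|\le\frac12\|\mathbf c_{\rm LP}\|$.

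(i) Start from zero. At each step, apply the SISTA update to a set $I$ of coefficients, with a diagonal $\Lambda_I\ge S_I$. Both $I$ and $\Lambda_I$ may depend on $y$ and on the past. Reaching an accurate iterate requires $\gtrsim Z$ updates that involve the lowpass subband.

(ii) Let $\Lambda\ge S$, $\mathbf c^0=\mathbf c^{-1}=0$, and $\mathbf c^{k+1}=\mathcal M_\Lambda(\mathbf c^k+\beta_k(\mathbf c^k-\mathbf c^{k-1}))$, with arbitrary $|\beta_k|\le1$. If $\mathbf c^k$ is accurate, then $k\gtrsim\sqrt Z$.

(iii) Fix real $\beta,\beta'$ and any positive diagonal $\Lambda$, and let

$$\mathbf c^{k+1}=(1-\beta')\mathbf c^{k-1}+(\beta'-\beta)\mathbf c^k+\beta\mathcal M_\Lambda(\mathbf c^k).$$

If the linearization at $\mathbf c$ has spectral radius $\rho<1$, then $1/(1-\rho)\gtrsim\sqrt Z$.

*Proof:* For $\Lambda\ge S$, the point $\mathbf v^+=\mathcal M_\Lambda(\mathbf v)$ minimizes $\Phi+\langle(\Lambda-S)(\cdot-\mathbf v),\cdot-\mathbf v\rangle$. This function is the sum of $\|\cdot\|_\Lambda^2$ and a convex function. We obtain the standard inequality (compare [20])

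$$\Phi(\mathbf v^+)+\|\mathbf v^+-\mathbf u\|_\Lambda^2\le\Phi(\mathbf u)+\|\mathbf u-\mathbf v\|_\Lambda^2\quad\text{for all }\mathbf u. \tag{17}$$

Also, expanding the square in (1) and using (5) gives $\Phi(0)-\Phi(\mathbf c)=\|A\mathbf c\|^2$.

(i) Apply (17) on the updated coordinates, with $\mathbf u=\mathbf v=\mathbf c^k$, and sum over $k$. Since $\Lambda_i\gtrsim1$ on the lowpass subband,

$$\sum_k\|\mathbf c_{\rm LP}^{k+1}-\mathbf c_{\rm LP}^k\|^2\lesssim\|A\mathbf c\|^2\lesssim\|\mathbf c_{\rm LP}\|^2/Z.$$

An accurate iterate has $\|\mathbf c^k_{\rm LP}\|\ge\frac12\|\mathbf c_{\rm LP}\|$, so the Cauchy–Schwarz inequality gives the claim.

(ii) By (17) with $\mathbf u=\mathbf c^k$, the quantity $\Phi(\mathbf c^k)+\|\mathbf c^k-\mathbf c^{k-1}\|_\Lambda^2$ is nonincreasing. Each step therefore moves the lowpass subband by $O(\|\mathbf c_{\rm LP}\|/\sqrt Z)$.

(iii) Let $\zeta_-$ and $\zeta_+$ be the extreme eigenvalues of $\Lambda_\Omega^{-1}S_\Omega$. For $i\in\Omega$ we have $\Lambda_i\ge S_{ii}/\zeta_+$, so (16) gives $\zeta_+/\zeta_-\gtrsim Z$. The rest is the classical argument for two-step methods [22]. By (6), each eigenvalue $\zeta$ contributes the two roots $z_1,z_2$ of $z^2-(\beta'-\beta\zeta)z+\beta'-1$. Evaluating at $z=1$ gives $\beta\zeta=(1-z_1)(1-z_2)$. Hence $\zeta_+/\zeta_-\le(1+\rho)^2/(1-\rho)^2$. ∎

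In particular, all these counts remain exponential in $m$ in the range of Theorem 1(iii).

## VII. Limits Set by the Vanishing Moments

Put $Y_l=U^lV_{(1,0,\dots,0)}$. For a small constant $\omega_0\in(0,1)$, define

$$\Gamma_n=\{\omega:\ 2^n|\omega|\le\omega_0,\ \ 2^n|\omega_1|\ge\omega_0/2\}.$$

*Lemma 4:* If the spectrum of $x$ lies in $\Gamma_n$ and $0\le l\le n$, then $\|Y_l^*x\|\gtrsim2^{-p(n-l)}\|x\|$.

*Proof:* The operator $Y_l^*$ filters with the conjugate of

$$2^{ld/2}P_l(\omega)F_1(2^l\omega_1)\prod_{\nu>1}F_0(2^l\omega_\nu)$$

and then downsamples by $2^{l+1}$. Near zero frequency, $|F_0(\xi)|/\sqrt2\ge1-O(|\xi|)$ and $|F_1(\xi)|\asymp|\xi|^p$. For small $\omega_0$, the filter therefore has modulus $\gtrsim2^{ld/2}2^{-p(n-l)}$ on $\Gamma_n$. Since $2^{l+1}|\omega|<\pi$ there, downsampling causes no aliasing, and it multiplies the norm by $2^{-(l+1)d/2}$. ∎

*Proof of Theorem 1(iv):* Suppose $K=N(\Lambda,1)$ is finite. Since $r\ge p$, (4) gives $|H(\omega)D_1(2^l\omega)|\lesssim2^{-p(J-l)}$. Using $V_e=D_1^*\tilde V_e$ and the noble identities, we find $S_{ii}\lesssim4^{-p(J-l)}$ on the subband $Y_l$. By (7), $\Lambda_i\lesssim K4^{-p(J-l)}$ there.

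Admissibility means that $\|\Lambda^{-1/2}A^*\|^2\le2$. Take a unit vector $v$ with spectrum in $\Gamma_J$. Then $x=H^*v$ has spectrum in $\Gamma_J$ and $\|x\|\asymp1$. Lemma 4 gives

$$2\ge\|\Lambda^{-1/2}T^*x\|^2\gtrsim\frac1K\sum_{l=0}^{J-1}4^{p(J-l)}\|Y_l^*x\|^2\gtrsim\frac JK.\qquad∎$$

*Proof of the lower bounds in Theorem 2:* The steps in question are admissible by Proposition 3. By Theorem 1(iv), we may assume $p/2\le r<p$.

For $1\le n<J$, the block of $S$ from subband $Y_0$ to subband $Y_n$ is $Y_{n-1}^*G$, where $G=U^*H^*HY_0$. The operator $G$ is time invariant. If $F_U$ and $F_V$ are the filters of $U$ and $Y_0$, then

$$G(2\omega)=2^{-d}\sum_{\xi\in\{0,\pi\}^d}\overline{F_U(\omega+\xi)}\,|H(\omega+\xi)|^2F_V(\omega+\xi).$$

Let $\omega\in\Gamma_n$. The term with $\xi=0$ has modulus $\gtrsim2^{-pn}\kappa_n^2$. Every other term is $O(2^{-pn}\kappa_0^2)$, because $F_0$ has a zero of order $p$ at frequency $\pi$. Since $\kappa_n=2^{rn}\kappa_0$, the first term dominates when $n$ is at least some constant $n_0$. For such $n$,

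$$|G|\gtrsim\kappa_0^2\,2^{(2r-p)n}\quad\text{on }\Gamma_{n-1}.$$

By Lemma 4, the same lower bound holds for $\|Y_{n-1}^*G\|$. Summing these blocks in (2), and using (7) and (12) on the subband $Y_0$, we get

$$N(\Lambda,1)\gtrsim\sum_{n=n_0}^{J-1}2^{(2r-p)n}.$$

This gives both bounds for $J>n_0$. For $J\le n_0$, they follow from $N\ge1$. ∎

## VIII. Examples

*Example 1 (Haar Basis):* Here $p=1$ and $Q=1/\sqrt2$, so $\sigma(a)=1/a$. In one dimension $t\equiv1/2$. The best iteration count is bounded for $r<1/2$ and exponential in $m$ for $1/2<r<1$. In two dimensions $t(a)=1-1/a$, and

$$N^*(m)=m^{2r-1+o(1)},\qquad 1/2\le r<1.$$

Throughout this last range, the row-sum rule has an iteration count that is unbounded in $J$, even for $m=1$.

*Example 2 (Daubechies Filter of Length Four):* Here $p=2$, and $Q$ has the two taps $(1\pm\sqrt3)/(4\sqrt2)$. The samples of $W^n\delta_0$ are the $2^n$ ordered products of $n$ taps. For $d=1$, this gives $t(2)=1$ and $t(\infty)\approx1.05$. Between these orders, $q$ solves

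$$\Big(\frac{\sqrt3+1}{4\sqrt2}\Big)^q+\Big(\frac{\sqrt3-1}{4\sqrt2}\Big)^q=2^{-rq}.$$

The passage from a bounded count to an exponential one thus takes place within an interval of orders of length about $0.05$.

*Example 3 (One Blur, Four Behaviors):* The two-sided exponential blur $H(\omega)=(1+4^J\sin^2(\omega/2))^{-1}$ has $d=1$ and $r=2$. Table I applies Theorem 1 to it, using the known smoothness exponents of the Daubechies filters [15], [17], [18], rounded to two decimals.

**TABLE I. Best iteration count for the two-sided exponential blur**

| Vanishing moments $p$ | Position of $r=2$ | $N^*(m)$ |
|---|---|---|
| 2 | $r\ge p$ | infinite |
| 3 | $t(\infty)\approx1.59<r<p$ | exponential in $m$ |
| 4 | $t(2)\approx1.78<r<t(\infty)\approx2.12$ | $m^{\theta+o(1)}$ with $0<\theta<1$ |
| 5 | $r<t(2)\approx2.10$ | bounded |

For comparison, (7) and (12) show that ISTA has $N\gtrsim16^J$ in the last three rows, already for $m=1$.

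## IX. Conclusion

For orthonormal separable wavelets and blurs satisfying (4), diagonal steps can make the sparse convergence rate of SISTA independent of the resolution exactly when $r<p$. The row-sum rule achieves this exactly when $r<p/2$, and a rescaling of the same block norms covers the full range. Within that range, the dependence on the sparsity is determined by the smoothness of the wavelet.

Some questions remain. In Theorem 1(ii) the exponent is exact, but a factor $m^{o(1)}$ is undetermined. At the critical order $r=t(\infty)<p$, Lemma 3(i) and Section V give only $m^{1-\epsilon}\lesssim N^*(m)\lesssim C^m$. We have not treated overcomplete frames or blurs with spectral zeros, such as the moving averages in the experiments of [1]. Finally, the lower bounds count updates with diagonal steps, and they do not restrict methods that use nondiagonal preconditioners.
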